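\documentclass[a4paper,preprint,prl]{revtex4}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\eps}{\epsilon}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}
\newcommand{\pf}[1]{\par\noindent\emph{#1.}}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\begin{document}

\title{Computing with Hard Noise - the Yield Transition in Boolean Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Boolean formulae whose gates have at most $k$ inputs and are permanently inverted, independently, with probability $0<\eps<1/2$. The yield of a formula is the probability that it is correct on all inputs at once. For large $k$ we prove that the optimal yield has a transition at $k(1-2\eps)^2=(1/4+o(1))\ln k$. On the low-noise side, every Boolean function has a formula with yield close to $1-\eps$. On the other side, the yield of the $n$-variable AND tends to zero as $n\to\infty$, whatever the size of the formula and the gates used. Computation that is reliable for each input separately survives down to $k(1-2\eps)^2=\pi/2+o(1)$. For $k=2$ and every odd $k\ge3$, we also show that the yield vanishes on an interval of noise levels below the classical threshold.
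\end{abstract}
\maketitle

The components of a computing device fail in two ways~\cite{Borkar}. Thermal errors occur afresh at every operation. Production errors occur once and then affect every input that the device receives. Repeating a computation helps against the former but not against the latter, so the relevant question for a manufactured device is whether it is correct on \emph{all} inputs.

Both cases fit the model of von Neumann~\cite{VonNeumann}. A \emph{formula} is a finite tree whose leaves are noiseless variables or constants and whose internal nodes are \emph{gates}, that is, arbitrary Boolean functions of at most $k$ arguments. Each gate has its output inverted, independently, with probability $\eps\in(0,1/2)$, so the formula computes a random function $F:\{-1,1\}^n\to\{-1,1\}$. The classical theory asks that $\Pr[F(x)=f(x)]$ exceed $1/2$ by a fixed margin for each $x$ separately. Pippenger~\cite{Pippenger} showed that this limits the tolerable noise. For odd $k$ the exact threshold is $\eps^*(k)=\frac12-2^{k-2}/\bigl[k\binom{k-1}{(k-1)/2}\bigr]$~\cite{Hajek,Evans}, which satisfies $k(1-2\eps^*)^2\to\pi/2$. For two-input gates it is $\eps^*(2)=(3-\sqrt7)/4$~\cite{EvansPippenger,Unger}.

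Mozeika, Saad and Raymond~\cite{MSR,MSRlong} recovered these thresholds as phase transitions in the magnetization of random layered circuits, and pointed to hard (systematic) noise as a further subject for their approach. Manufacturing faults have also been studied in cellular automata~\cite{McCann}, and adversarial short circuits in formulae~\cite{Braverman}. The thresholds above cannot distinguish hard from thermal noise, because the two have the same statistics on any single input. The quantity that distinguishes them is the optimal \emph{yield}
\begin{equation}
Y(f)=\sup_{F}\ \Pr[F(x)=f(x)\ \text{for all}\ x],
\end{equation}
where the supremum is over formulae of any size. The output gate alone limits the yield to $1-\eps$, unless $f$ is a variable or a constant.

In this Letter we locate, for large $k$, the noise level at which the yield collapses. We write $\lambda=1-2\eps$ throughout, and $\AND_n$ for the function that equals $1$ only at $z=(1,\ldots,1)$.

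\stm{Theorem 1}{Fix $0<\gamma<1/4$ and let $k\ge k_0(\gamma)$.\\
(a) If $k\lambda^2\ge(\frac14+\gamma)\ln k$, then $Y(f)\ge(1-\eps)(1-k^{-1/8})$ for every Boolean function $f$.\\
(b) If $k\lambda^2\le(\frac14-\gamma)\ln k$, then $Y(\AND_n)\to0$ as $n\to\infty$ with $k,\eps$ fixed.}

\stm{Theorem 2}{For $k=2$ and for every odd $k\ge3$ there is $\eps_k<\eps^*(k)$ such that $Y(\AND_n)\to0$ whenever $\eps_k<\eps<1/2$.}

Thus there is a phase in which every function can be computed reliably on each input, while a correct formula for a large AND is almost never produced. Both impossibility results remain true if $-\AND_n$ is accepted as well. Fixing variables cannot reduce the yield, so they extend to the majority function and to almost all Boolean functions, which have large ANDs as subfunctions.

The classical arguments show that a signal is lost with depth. That is not enough here. A tree of XOR gates computes $\pm f$ for every pattern of faults when $f$ is a polynomial of degree at most $k$ over $\mathbb F_2$, so these functions have yield at least $1/2$ at every noise level. We therefore compare the signal with the \emph{damage}, the disagreement between inputs that should give the same output, in the spirit of damage spreading in random networks~\cite{Derrida}. We first prove a general criterion: if damage dominates signal, the yield vanishes. We then verify it for fixed and for large $k$, and end with the construction for Theorem~1(a).

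The output of a gate is
\begin{equation}
\xi\,\alpha_x\bigl(G_1(x),\ldots,G_j(x)\bigr),\qquad j\le k,\label{eq:gate}
\end{equation}
where $\xi=\pm1$ is its fault, with $\E\xi=\lambda$, and the $G_i$ are the outputs of the gates feeding it. Leaves that feed it directly are absorbed into $\alpha_x$, which depends on at most $k$ variables of $x$. The $G_i$ are independent, and each carries its own fault as an overall sign. Hence any prescribed values of the $G_i$ at one input have probability at least $\eps^k$, even given the $G_i$ up to sign.

We identify a Boolean function $h$ with its multilinear extension. An argument is \emph{essential} if $h$ depends on it, and \emph{pivotal} at a point if flipping it changes $h$ there. We write $i\sim l$ if two distinct arguments share a monomial. Whether $i$ is pivotal depends only on the arguments $l\sim i$.

The \emph{state} $b$ of a function on a set is its value if it is constant there, and $*$ otherwise. Gates act on states by Kleene's three-valued logic~\cite{Kleene}: $h(b_1,\ldots,b_j)$ is the common value of $h$ over all ways of filling in the stars, or $*$ if there is no common value. Let $(b_i,X_i)$ be independent pairs with $X_i=\pm1$. Let $r_i=\Pr[b_i=*]$, and let $I_i$ be the probability that $i$ is pivotal at $X$. If $b_i=*$, $i$ is pivotal at $X$, and $b_l=X_l$ for all $l\sim i$, then on all fillings $h$ copies argument $i$, up to a fixed sign. These events are disjoint for different $i$, so
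\begin{equation}
\Pr[h\ \text{copies a starred argument}]\ \ge\ \sum_i r_i\Bigl(I_i-\sum_{l\sim i}\Pr[b_l\ne X_l]\Bigr).\label{eq:copy}
\end{equation}

To discount low-degree polynomials, fix a power of two $W>k$. For a set $N$ of at least $2W-1$ variables, let $C(N)$ be the set of inputs in which exactly $W$ variables, all in $N$, equal $-1$. Call $p:C(N)\cup\{z\}\to\{-1,1\}$ \emph{regular} if
\[
p(z)=\prod_{x\in C(B)}p(x)\qquad\text{for every }B\subseteq N\text{ with }|B|=2W-1 .
\]
By Lucas' theorem, $\binom{2W-1-d}{W-1}$ is odd for $d=0$ and even for $1\le d\le k$. Hence $|C(B)|$ is odd and, by expansion in monomials over $\mathbb F_2$, every function of at most $k$ variables is regular. Products of regular functions are regular. A regular function that is constant on some $C(B)$ has the same value at $z$.

A \emph{system} of size $|N|$ is a random function $G=pF$ on $C(N)\cup\{z\}$, where $p$ is regular and $F$ is the output of a gate in a formula. Restricting a system to a subset of $N$ gives a system. Let $b$ be the state of $G$ on $C(N)$ and let $Z=G(z)$. The observables are
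\[
r=\Pr[b=*],\quad y=\Pr[b=-Z],\quad s(x)=\tfrac12|\E G(x)-\E Z|,\quad \tau(x)=\Pr[G(x)\ne Z],
\]
for $x\in C(N)$. We call $r$ the damage and $s$ the signal. For $p=1$ we have $\Pr[F=\pm\AND_n]\le y$, so it suffices to bound $y$.

\stm{Proposition}{Fix $k$ and $\eps$, and suppose that:\\
(I) for some $\eta>0$, every system of size $2W-1$ with $r\le\eta$ has $s(x)\le\eps^{k+1}/k$ for all $x$;\\
(II) every system of sufficiently large size has $s(x)\le\eps r/4$ for some $x$.\\
Then the supremum of $y$ over systems of size $m$ tends to $0$ as $m\to\infty$.}

The proof uses four lemmas. The first shows that a gate with little damage is the same gate at all inputs, after a change of signs.

\stm{Lemma 1}{Let $S$ be a finite set, let $\beta_x$ ($x\in S$) be Boolean functions of $j\le k$ arguments, and put $h=\beta_{x_0}$ for some $x_0\in S$. Let $G_1,\ldots,G_j$ be independent random functions on $S$, each with its own independent fault as an overall sign. Suppose that $\beta_x(G_1(x),\ldots,G_j(x))$ is nonconstant on $S$ with probability $\rho<\eps^k/(k+1)$. Then there are $q_i:S\to\{-1,1\}$ with $q_i(x_0)=1$ such that
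\[
\beta_x(X_1,\ldots,X_j)=h\bigl(q_1(x)X_1,\ldots,q_j(x)X_j\bigr)\quad\text{for all }x,X,
\]
and $q_iG_i$ is nonconstant with probability at most $\rho/\eps^k$ for every essential $i$.}

\pf{Proof} Consider the independent random functions $\hat q_i(x)=G_i(x)G_i(x_0)$. If they violate the displayed identity, some value of $(G_i(x_0))_i$ makes the output nonconstant. So they satisfy it with probability at least $1-\rho/\eps^k$. For essential $i$, the identity determines $\hat q_i$ from the other $\hat q_l$. By independence, $\hat q_i$ equals one fixed function $q_i$ with probability at least $1-\rho/\eps^k$. Since $(k+1)\rho<\eps^k$, all these events can occur together. \qed

Apply this to a system of size $2W-1$ with $r<\eps^k/(k+1)$, taking $S=C(N)$ and $\beta_x=p(x)\alpha_x$, and extend each $q_i$ to $z$ so that it is regular. On $C(N)$, the coefficient of a monomial $A$ in $\alpha_x$ is its coefficient in $h$ times $p(x)\prod_{i\in A}q_i(x)$. This also holds at $z$. Indeed, $\alpha_z=\alpha_x$ for some $x\in C(N)$, so the coefficient either vanishes everywhere or has constant modulus and a regular sign. Dropping inessential arguments, we obtain
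\begin{equation}
G=\xi\,h(E_1,\ldots,E_j)\ \text{ on }C(N)\cup\{z\},\qquad r_i\le r/\eps^k,\label{eq:coh}
\end{equation}
where the $E_i=q_iG_i$ are independent systems with fewer gates.

\stm{Lemma 2}{Assume (I). There are $\Lambda,\eta_1>0$, depending only on $k$, $\eta$ and a lower bound on $\eps$, such that every system satisfies, for all $x$, $y\le\tau(x)\le\Lambda r$, and also $s(x)\le\eps r/4$ if $r\le\eta_1$.}

\pf{Proof} Clearly $y\le\tau(x)$. Restriction can only decrease $r$, so we may assume that the size is $2W-1$. Fix $x$. When (\ref{eq:coh}) holds, let $I_i\ge\eps^k$ be the pivotal probabilities at $x$. Then
\begin{align}
r&\ge\sum_i r_i\Bigl(I_i-\sum_{l\sim i}r_l\Bigr),\qquad
s\le\lambda\sum_i s_i\Bigl(I_i+\sum_{l\sim i}s_l\Bigr),\label{eq:rs}\\
\tau&\le\sum_i\tau_i\Bigl(I_i+\sum_{l\sim i}s_l\Bigr)-\eps^k\max_{i\sim l}\tau_i\tau_l .\label{eq:tau}
\end{align}
The first bound is (\ref{eq:copy}). For the others, replace $E_i(x)$ by $E_i(z)$ one argument at a time. At its turn, $i$ is pivotal with probability at most $I_i+\sum_{l\sim i}s_l$. For the last term of (\ref{eq:tau}), replace the maximizing pair first. As $i\sim l$, there is a point at which both are pivotal. So with probability at least $\eps^k\tau_i\tau_l$ both replacements change $h$, and the union bound overcounts.

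Choose $\eta'$ so small that $r\le\eta'$ implies (\ref{eq:coh}) with all $r_i\le\min(\eta,\eps^{k+1}/2k)$. For such $r$, (I) and (\ref{eq:rs}) give $s\le(1-\eps)\sum I_is_i$ and $r\ge(1-\eps/2)\sum I_ir_i$. Induction on the number of gates shows that $s\le r/\eta'$ for every system, the case $r>\eta'$ being trivial. If $r\le\eta'\eps^{kt}$, the same step applies $t$ times, and each time it improves this bound by the factor $(1-\eps)/(1-\eps/2)$. A large enough $t$ gives $\eta_1$.

We prove $\tau\le\Lambda r$ by induction as well. By taking $\Lambda$ large, we need only consider $r$ so small that (\ref{eq:coh}) holds with $s_i\le r_i\le\eps^k/4k^2$. Then (\ref{eq:rs}) and (\ref{eq:tau}) give
\[
\Lambda r-\tau\ge\sum_iI_i(\Lambda r_i-\tau_i)+\eps^k\max_{i\sim l}\tau_i\tau_l-2k^2\Lambda\max_{i\sim l}r_ir_l .
\]
Consider a pair attaining the last maximum. If one of its members has $\tau_i\le\Lambda r_i/2$, the first sum covers the negative term. Otherwise the second term covers it, provided $\Lambda\ge8k^2/\eps^k$. \qed

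Nonconstant functions can cancel, so true states need not follow three-valued logic. They do so on a suitable subset of the variables.

\stm{Lemma 3}{For a sequence of sets $N$ with $|N|\to\infty$, let boundedly many random functions on $C(N)$ and boundedly many excluded variables be given. Along a subsequence there are subsets $N'\subseteq N$ that avoid the excluded variables, with $|N'|\to\infty$, such that the following holds. The deterministic functions among those given are constant on $C(N')$. For every independent subfamily $H_1,\ldots,H_j$, with states $b_i$ on $C(N')$, and every $h$, the state of $h(H_1,\ldots,H_j)$ on $C(N')$ is $h(b_1,\ldots,b_j)$ with probability tending to $1$.}

\pf{Proof} Order the allowed variables. Colour each $t$-subset by the laws of the functions restricted to it, rounded to accuracy $1/t$ in total variation. Ramsey's theorem~\cite{Ramsey} gives a monochromatic set of size $2t$ once $|N|$ is large. Let $t\to\infty$ and pass to a subsequence. On these sets each function converges in law to a random array $H(S)$, indexed by the $W$-subsets $S\subset\mathbb N$, whose law is invariant under increasing relabellings. A deterministic array of this kind is constant.

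Take consecutive blocks $S_1<S_2<\cdots$. For any $S$ and large $l$, the sequence $H(S),H(S_l),H(S_{l+1}),\ldots$ has the same law as each of its subsequences. By Ryll-Nardzewski's theorem~\cite{Ryll} it is a mixture of i.i.d.\ sequences. So, almost surely, every value taken by $H$ has positive frequency along the blocks. For independent arrays, every combination of such values then occurs on a common block. The assertion therefore holds for the limit arrays on $\{1,\ldots,t\}$, with probability tending to $1$ as $t\to\infty$. Take for $N'$ initial segments that grow slowly enough. \qed

We next assign real values to the starred outcomes so as to cancel the signal. A \emph{completion} of a pair $(b,Z)$ is a random variable $a\in[-1,1]$, possibly using extra randomness, such that $a=b$ whenever $b\ne*$, and $\E a=\E Z$. Put $\tilde a=\E[Z\,|\,a]$ and define
\[
M=1-\E aZ,\quad M_1=1-\E a^2,\quad M_2=1-\E\tilde a^2,\quad \Delta_K=M-K\min(M_1,M_2),
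\]
for $K>1$. Then $2y\le M\le2(y+r)$ and $M_1\le r$. Restricting to the event $|a|=1$ shows that $2y\le\E|a-\tilde a|$. Hence
\begin{equation}
4y^2\le\E(a-\tilde a)^2=2M-M_1-M_2\le2(K-1)+2\Delta_K .\label{eq:final}
\end{equation}
The aim is to make $\Delta_K$ small with $K$ close to $1$. The next lemma shows that every nonlinear meeting of two damaged arguments helps.

\stm{Lemma 4}{Fix $k,\eps,\Lambda$ and $1<K_1\le K_0$. There are $c,\omega_0>0$ such that the following holds for $K\in[K_1,K_0]$. Let $(b_i,Z_i)$, $i\le j\le k$, be independent, with $y_i\le\Lambda r_i$, $|\E Z_i|\le\lambda$ and $|\E[Z_i;b_i=*]|\le\lambda r_i$. Suppose that they have completions with $\Delta_K\le(\omega+\theta_i)r_i$, where $\omega,\theta_i\ge0$ and $\omega+\theta_i\le\omega_0$. Then $(\xi h(b),\xi h(Z))$ has a completion with
\[
\Delta_K\le\omega\Pr[h(b)=*]+\sum_i\theta_ir_i-cQ,\qquad Q=\sum_{i\sim l}r_ir_l .
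\]}

\pf{Proof} We first arrange that each input completion has $M_1,M_2\ge t_0r_i$ for a constant $t_0>0$. Fix a small $t_1>0$ and take $\omega_0\le t_1/2$. If $M\ge t_1r_i$, the bound on $\Delta_K$ already gives this. Otherwise $y_i\le t_1r_i/2$, and we use instead the completion that is constant on $\{b_i=*\}$. Its constant is within $t_1$ of $z_*=\E[Z_i\,|\,b_i=*]$. So $M$ and $M_1$ equal $r_i(1-z_*^2)+O(t_1r_i)$, while $M_2\ge r_i(1-z_*^2)$. As $|z_*|\le\lambda$ and $K\ge K_1$, a small enough $t_1$ gives both the lower bounds and $\Delta_K\le0$.

Take these completions independently and put $a=\xi h(a_1,\ldots,a_j)$, which is a completion of the output. Let $\hat h(A)$ be the orthonormal Fourier coefficients of $h$ under the product law of the $Z_i$~\cite{ODonnell}, and let $v_i=\mathrm{Var}\,Z_i$. Fix $\nu\in\{1,2\}$, and let $x_i=M_\nu/v_i\in[0,1]$ and $x_i'=M/v_i$ be computed for input $i$. Since $a_i$, $\tilde a_i$ and $Z_i$ have the same mean, the output satisfies
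\[
M=\sum_A\hat h(A)^2\Bigl[1-\prod_{i\in A}(1-x_i')\Bigr],\qquad
M_\nu\ge\sum_A\hat h(A)^2\Bigl[1-\prod_{i\in A}(1-x_i)\Bigr].
\]
For $\nu=2$ we have used that conditioning on $\xi$ and all the $a_i$ leaves no more variance than conditioning on $a$. We know that $x_i'\le Kx_i+e_i$ with $e_i=(\omega+\theta_i)r_i/v_i$. The Cauchy--Schwarz inequality for $a_i$ and $\tilde a_i$ gives $|1-x_i'|\le1-t_0r_i$.

Let $\phi(x_1,x_2)=x_1+x_2-x_1x_2$. It is increasing on $[0,1]^2$, so substituting $x_i\ge\max(0,x_i'-e_i)/K$ gives
\[
\phi(x_1',x_2')-K\phi(x_1,x_2)\le e_1+e_2-(1-1/K)\,x_1'x_2' .
\]
Apply this repeatedly within $A$, adding a chosen $i$ last. The bracket in $M$ minus $K$ times the bracket in $M_\nu$ is at most $\sum_{i\in A}e_i$. If $A$ contains $i\neq l$, this bound improves by $(1-1/K)t_0^2r_ir_l$. Now $\sum_{A\ni i}\hat h(A)^2=v_iI_i$, with $I_i$ evaluated at $Z$. Also $\sum_{A\ni i,l}\hat h(A)^2=v_iv_l\,\E(\partial_i\partial_lh)^2$ is bounded below when $i\sim l$. Hence $\Delta_K\le\sum_i(\omega+\theta_i)I_ir_i-2cQ$ for some $c>0$. By (\ref{eq:copy}), $\sum_iI_ir_i\le\Pr[h(b)=*]+2(1+\Lambda)Q$. It remains to take $\omega_0\le c/2(1+\Lambda)$. \qed

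\pf{Proof of the Proposition} Consider a large system, and the completion that takes a constant value $a_*$ on $\{b=*\}$. Since $|\E[G(x)\,|\,b=*]|\le\lambda$, condition (II) shows that it exists, with $|a_*|\le\lambda+\eps/2$. It has $M_1,M_2\ge\eps r$. By Lemma~2, $\Delta_{K_0}\le0$ for $K_0=2(1+\Lambda)/\eps$.

This completion also lets us \emph{repair} a variable $a\in[-1,1]$ that has the right mean but violates $a=b\ne*$ with probability $\mu\le\eps r/2$. First reset $a$ to $b$ on that event, which changes the mean by at most $2\mu$. Then, with independent probability $2\mu/\eps r$, use instead the completion above, with $a_*$ shifted by at most $\eps$ to restore the mean. As a function of the joint law of $(a,Z)$, $M_2=\inf_{|\psi|\le1}\E(Z-\psi(a))^2$ is concave, and it is Lipschitz in total variation. The quantities $M$ and $M_1$ are linear in this law, and both variables in the mixture have $|\Delta_K|=O(r)$. So the repair raises $\Delta_K$ by $O(\mu)$.

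Let $\omega_m(K)$ be the infimum of the $\omega\ge0$ such that every system of size $m$ has a completion with $\Delta_K\le\omega r$. A completion of a restriction is a completion of the whole, so $\omega_m(K)$ decreases to a limit $\omega(K)$. This limit is continuous in $K$, because $M_1\le r$, and $\omega(K_0)=0$. By (\ref{eq:final}) it suffices to show that $\omega(K_1)=0$ for every $K_1\in(1,K_0)$. If not, continuity gives $K\in[K_1,K_0]$ with $0<\omega(K)<\omega_0$.

For each large $m$ put $\omega=\omega(K)-1/m$. Among the systems of size $m$ that have no completion with $\Delta_K\le\omega r$, choose one, $G=pF$, with the fewest gates, and write $F$ as in (\ref{eq:gate}). We pass freely to subsequences in $m$.

Suppose that $Z=\xi h(Z_1,\ldots,Z_j)$. Give each essential argument a \emph{trial state} $b_i$, which is either the state of a system with value $Z_i$ at $z$, or $Z_i$ itself. Assume that the trial states satisfy Lemma~4, and let $r_i$ and $Q$ refer to them. Put
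\[
b^\sharp=\xi h(b_1,\ldots,b_j),\qquad \mu=\Pr[b\ne*,\ b^\sharp\ne b],\qquad g=\Pr[b=*,\ b^\sharp\ne*].
\]
Then, with $C$ independent of $m$,
\begin{equation}
cQ+\omega g<\sum_i\theta_ir_i+C\mu .\label{eq:key}
\end{equation}
To see this, note that $\Pr[b^\sharp=*]\le r-g+\mu$. If $\mu\le\eps r/2$, repair the completion given by Lemma~4. The result has $\Delta_K>\omega r$ by the choice of $G$, which gives (\ref{eq:key}). If $\mu>\eps r/2$, the left side is $O(\mu)$, because $g\le r$ and $\eps^kr_i\le\Pr[b^\sharp=*]$. We shall use (\ref{eq:key}) twice.

\emph{Step 1: the top gate is the same at all inputs.} Apply Lemma~3 to $p$ and the $G_i$, excluding the variables read by $\alpha_x$. On $C(N')\cup\{z\}$, $p(x)\alpha_x$ is then a single function $h$. Take as trial states the states on $C(N')$, except that we take $b_i=Z_i$ on the set $V$ of essential arguments whose damage on $N'$ tends to $1$. Since $|N'|\to\infty$ we can take $\theta_i\to0$, and Lemma~3 gives $\mu\to0$. By (\ref{eq:key}), $Q\to0$ and $g\to0$.

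The set $V$ is empty. Otherwise, with probability bounded below, the other essential arguments are unstarred and leave $h$ nonconstant in those of $V$. On this event $b^\sharp\ne*$, while $b=*$ up to a vanishing probability by Lemma~3. This contradicts $g\to0$.

Thus the event that all essential $G_i$ are constant on $C(N')$ has probability bounded below. Conditioning on it preserves independence and the faults, and makes $G$ constant on $C(N)$ with probability tending to $1$. Apply Lemma~1 under this conditioning, with $x_0\in C(N')$, and put $q_i(z)=1$. We obtain
\[
G=\xi h(E_1,\ldots,E_j)\ \text{ on }C(N)\cup\{z\},\qquad E_i=q_iG_i .
\]
Moreover, each essential $E_i$ is constant on $C(N)$ with conditional probability tending to $1$, and hence with unconditional probability bounded below.

\emph{Step 2: the essential $q_i$ are regular.} Suppose first that the damage of $G_i$ on $N'$ tends to $0$. By Step~1 and Lemma~2, $E_i$ is constant on $C(N)\cup\{z\}$ with probability tending to $1$. If $q_i$ violated regularity on a set $B$, changing its sign at $z$ would give a system on $B$ with $r\to0$ and $\tau\to1$. This contradicts Lemma~2.

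For any other essential $i$, all $l\sim i$ are of the first kind, because $Q\to0$. Take a monomial $A\ni i$ of $h$. Comparing its coefficients in $h$ and $\alpha_x$ shows that $p\prod_{l\in A}q_l$ depends on at most $k$ variables. So $q_i$ is a product of regular functions. Hence the essential $E_i$ are systems with fewer gates than $G$, and they have completions with $\Delta_K\le\omega\rho_i$, where $\rho_i$ is their damage on $N$.

\emph{Step 3: contradiction.} Apply Lemma~3 afresh to the essential $E_i$, each conditioned on being nonconstant on $C(N)$, omitting those with $\rho_i=0$. Call the resulting subset $N''$. Let $U$ be the set of $i$ for which the conditioned function is constant on $C(N'')$ with positive limiting probability, and put $S=\sum_{i\in U}\rho_i$. As trial states, use the state of $E_i$ on $C(N'')$ for $i\in U$, with $\theta_i\to0$, and its state on $C(N)$ otherwise, with $\theta_i=0$. Then $\sum\theta_ir_i=o(S)$.

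For $i\in U$, consider the event that $E_i$ is constant on $C(N'')$ but not on $C(N)$, while the other essential arguments are constant on $C(N)$ and make $i$ pivotal. It contributes to $g$, so by Step~1 $g\ge c'S$ for a constant $c'>0$.

To bound $\mu$, condition on which $E_i$ are nonconstant on $C(N)$ and on the states of the others. If the restricted $h$ is constant, then $b=b^\sharp$. If it copies one argument up to sign, then $b=*$. In all other cases there are two nonconstant arguments $i\sim l$, so these cases have total probability at most $\sum_{i\sim l}\rho_i\rho_l\le Q+2kS$. In each of them, with conditional probability tending to $1$, the trial states are the states on $C(N'')$ and $b^\sharp$ is the state of $G$ on $C(N'')$. That state equals $b$ whenever $b\ne*$. Hence $\mu=o(Q+S)$.

Now (\ref{eq:key}) reads $cQ+c'\omega S<o(Q+S)$, which is false for large $m$. \qed

We turn to specific cases, starting with fixed $k$. Let $\sigma_R(\eps)$ be the largest half-difference of output means, over all formulae and all pairs of inputs that agree on the leaves at depth less than $R$. The output mean is multilinear in the means at depth $R$. So it suffices to consider finitely many formulae with deterministic values at that depth, and $\sigma_R$ is continuous in $\eps$. The impossibility proofs of Evans and Schulman~\cite{Evans} for odd $k$, and of Unger~\cite{Unger} for $k=2$, establish that
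\begin{equation}
\lim_{R\to\infty}\sigma_R(\eps)=0\qquad\text{for }\eps\ge\eps^*(k),\label{eq:ES}
\end{equation}
including at the threshold itself. We use this result only for Theorem~2.

\pf{Proof of Theorem 2} Fix $\eps_0\in[\eps^*(k),1/2)$. We verify (I) and (II) for all $\eps$ near $\eps_0$. By (\ref{eq:ES}), choose $R$ such that $\sigma_R(\eps)<\eps^{k+1}/k$ on a neighbourhood of $\eps_0$. If $r$ is small enough, (\ref{eq:coh}) can be iterated $R$ times. This writes the system as a tree of input-independent noisy gates with independent arguments at depth $R$, so $s(x)\le\sigma_R$. Thus (I) holds with one $\eta$, and Lemma~2 with one $\eta_1$, throughout the neighbourhood.

Next choose $R'$ such that $\sigma_{R'}(\eps)<\eps\eta_1/4$ on a smaller neighbourhood. In a large system, take $B$ avoiding the variables at depth less than $R'$. Since $|C(B)|$ is odd, some $x\in C(B)$ has $p(x)=p(z)$, and then $s(x)\le\sigma_{R'}$. This gives (II) when $r>\eta_1$, and Lemma~2 gives it otherwise. \qed

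For large $k$ we must work far below $\eps^*$, where the signal survives. The next lemma shows that a gate cannot keep the signal without amplifying the damage. The constant $1/4$ arises when the likelihood ratio $e^{2k\lambda^2}$ between opposite magnetizations is balanced against the attenuation $\lambda\approx k^{-1/2}$.

\stm{Lemma 5}{Let $k\lambda^2\le(\frac14-\gamma)\ln k$ with $k\ge k_0(\gamma)$, and let $A=2+2/\gamma$ and $\kappa>0$. Let $(b_i,X_i)$ be at most $k$ independent pairs, with $X_i=b_i$ when $b_i\ne*$, and $\Pr[b_i=*,X_i=\pm1]\ge r_i/4$ for each sign. Let $u_i=\E X_i$ and $w_i$ lie in $[-\lambda,\lambda]$. Put
\[
s_i=\tfrac12|u_i-w_i|,\qquad s=\tfrac12\lambda|h(u)-h(w)|,\qquad r=\Pr[h(b)=*].
\]
If $r_i\ge\min(\kappa s_i^A,16s_i)$ for all $i$, then $r\ge2\min(\kappa s^A,16s)$.}

\pf{Proof} Negating arguments, assume $w_i\ge u_i$. Independent flips of $X_i$ from $-1$ to $1$, with conditional probabilities at most $r_i/4$, can be coupled to occur only at stars. Two points obtained in this way give different values of $h$ with probability at most $r$.

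In particular, we can move the mean from $u_i$ to $w_i$ for all $i$ with $r_i\ge16s_i$. Let $v$ be the resulting vector of means and let $t=\frac12|h(v)-h(w)|$. Then $s\le\lambda(r+t)$. If $t\le r$, we get $r\ge s/2\lambda\ge32s$. So assume $t>r$, which gives $s\le2\lambda t$.

Put $L^2=(\frac14-\gamma)\ln k$. Divide the remaining arguments into classes $j\ge0$ according to $\lambda2^{-j-1}<s_i\le\lambda2^{-j}$. Switch the classes from $u$ to $w$ in order of decreasing $j$, and let $t_j$ be half the absolute change in $\E h$ due to class $j$. Then $\sum t_j\ge t$, and Pinsker's inequality gives $t_j\le2L2^{-j}$. The classes with $2^j>8L/t$ contribute at most $t/2$. So some class has $t_j\ge2^jt^2/32L$. Fix it and put $\chi=2^jt_j$, so that
\begin{equation}
(2^jt)^2/32L\le\chi\le2L .\label{eq:chi}
\end{equation}

Switch this class in $J$ equal steps, by a coordinatewise increasing chain $X^0\le\cdots\le X^J$ with independent coordinates. Here $J=\lceil\max16s_i/r_i\rceil$, the maximum being over the class, so $J\le32\kappa^{-1}(\lambda2^{-j-1})^{1-A}$. Each step has conditional flip probabilities at most $4s_i/J\le r_i/4$. Applied to the product law with means $v$, it would therefore change $h$ with probability at most $r$.

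We now bound the density of $X^n$ with respect to that law. Let $D_1$ be class $j$ and let $D_0$ be the union of the classes switched earlier. For $\nu=0,1$ put $S_\nu(X)=\sum_{i\in D_\nu}2s_i(X_i-v_i)$ and $V_\nu=\sum_{i\in D_\nu}4s_i^2$. With $\theta=n/J$, the logarithm of the density is
\[
S_0-\tfrac12V_0+\theta S_1-\tfrac12\theta^2V_1+O(k\lambda^3).
\]
By Hoeffding's inequality, outside an event of probability $t_j/2$ we have $S_\nu(X^J)\le V_\nu+\sqrt{2V_\nu\ln(4/t_j)}$ for both $\nu$. By monotonicity the same then holds for every $X^n$. Since $V_0+V_1\le4L^24^{-j}$, the logarithm of the density along the chain is at most
\[
2L^2+4L2^{-j}\sqrt{\ln(4/t_j)}+1\ \le\ (2+4\gamma)L^2+8L+1+\gamma^{-1}\max(0,\ln\chi^{-1}).
\]
As $(2+4\gamma)(\frac14-\gamma)<\frac12-\gamma$, the density is at most $k^{1/2-\gamma}(2L/\chi)^{1/\gamma}$ for large $k$.

The value of $h$ changes along the chain with probability at least $t_j$. Hence $t_j/2\le J\,k^{1/2-\gamma}(2L/\chi)^{1/\gamma}\,r$. Using (\ref{eq:chi}), $1+1/\gamma=A/2$ and $\lambda\le L/\sqrt k$, we obtain
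\[
r\ge c_\gamma\,k^{\gamma}L^{-A-1}\,\kappa(\lambda t)^A,
\]
where $c_\gamma>0$ depends only on $\gamma$. For large $k$ this is at least $2\kappa s^A$. \qed

\pf{Proof of Theorem 1(b)} We claim that, for a small $\kappa>0$, every system of size $2W-1$ satisfies
\begin{equation}
r\ge\min\bigl(\kappa s(x)^A,16s(x)\bigr)\qquad\text{for all }x.\label{eq:base}
\end{equation}
This is trivial if $r\ge\kappa$. Otherwise (\ref{eq:coh}) holds, and $\Pr[h(b)=*]\le\sum I_ir_i+\sum_{i<l}r_ir_l$. By (\ref{eq:rs}) this is at most $2r$ when $\kappa$ is small. Lemma~5 and induction give (\ref{eq:base}). It implies (I), and it extends to all sizes by restriction.

Suppose that (II) fails for a sequence of growing systems. By Lemma~2 they have $r>\eta_1$, so $s(x)>\eps r/4>\eps\eta_1/4$ for all $x$. Fix $R$ with $2^R\kappa(\eps\eta_1/4)^{A-1}\ge16$. Apply Lemma~3 to $p$ and the outputs of the gates at depth at most $R$, excluding the variables these gates read. Fix $x\in C(N')$, and pass to a limit of the joint laws of the states on $C(N')$ and the values at $x$ and $z$. In the limit, the top $R$ layers obey three-valued logic exactly. Starting from (\ref{eq:base}) at depth $R$, Lemma~5 doubles $\kappa$ at each layer. So the limiting damage on $N'$ is at least $16s\ge4\eps r>r$, since $\eps>1/4$. This is impossible, as restriction cannot increase the damage. The Proposition now applies. \qed

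On the other side of the transition, damage can be removed by biased threshold gates. They treat the inputs with $f=1$ and those with $f=-1$ in turn.

\pf{Proof of Theorem 1(a)} Choose a small $\zeta>0$ with $(2-3\zeta)^2(\frac14+\gamma)>1$. Call a formula \emph{strong} if $f(x)\E F(x)\ge(1-\zeta)\lambda$ for all $x$. A decision tree of three-input selector gates has $f(x)\E F(x)=\lambda^n>0$. Feed independent copies of it to layers of majority gates, of the largest odd fan-in at most $k$. The magnetization map of such a layer is increasing and concave on $[0,1]$. By Hoeffding's inequality it lies above the diagonal at $(1-\zeta)\lambda$. So finitely many layers give a strong formula.

Now use the gates $T_\pm=\sgn\bigl[\sum_{i=1}^kX_i\pm(1-2\zeta)\lambda k\bigr]$, with $\sgn0=1$. On strong arguments, either gate errs before its own fault with probability at most $e^{-\zeta^2k\lambda^2/2}\le\zeta/2$, so its output is strong.

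Let $f(x)=f(x')=1$, and pass from $x$ to $x'$ one argument of $T_+$ at a time. An argument is pivotal only if the sum of the others lies in a fixed interval of length $2$, at least $d=(2-3\zeta)\lambda k-2$ below its mean. By Hoeffding's inequality this has probability at most $e^{-d^2/2k}$, which is $o(1/k)$ if $k\lambda^2\ge\ln k$. If $k\lambda^2<\ln k$, tilt the law by $\exp(-d\sum X_i/k)$. The tilted means are $o(1)$, so the interval has tilted probability $O(k^{-1/2})$. The bound becomes $O(k^{-1/2})e^{-d^2/2k}$, again $o(1/k)$. Thus a layer of $T_+$ at least halves $\Pr[F(x)\ne F(x')]$. The same holds for $T_-$ on $f^{-1}(-1)$.

Any layer multiplies a disagreement probability by at most $k$. Choose first a large number of layers of $T_-$, and precede them by a sufficiently larger number of layers of $T_+$. The result is a strong formula that is constant on each of $f^{-1}(1)$ and $f^{-1}(-1)$ with probability as close to $1$ as we wish. Add a final majority gate. When all its arguments are constant on these two sets, we need only check one input from each. Before the last fault, this check fails with probability at most $2e^{-(1-\zeta)^2(k-1)\lambda^2/2}=o(k^{-1/8})$. The last gate is not inverted with probability $1-\eps$. \qed

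In summary, hard noise has its own phase transition in Boolean formulae, governed by the spreading of damage between inputs. For large fan-in it occurs at $k(1-2\eps)^2\sim\frac14\ln k$, where the worst-case yield falls from nearly its maximum to zero. For $k=2$ and all odd $k\ge3$, the yield vanishes before the classical threshold is reached. The exact location of the transition for a fixed fan-in such as $k=3$ remains open. So does the rate at which the yield decays, since our use of Ramsey's theorem gives no useful bound. The proofs rely on the independence of subformulae and make no claim about circuits with fan-out.

\end{document}
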